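\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\OP}{\mathrm{O}_{\PP}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\hbtheta}{\widehat{\btheta}}
\newcommand{\tbtheta}{\widetilde{\btheta}}
\newcommand{\tbQ}{\widetilde{\bQ}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\htau}{\widehat{\tau}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{plain}
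\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Change detection in INAR($p$) processes:\\
a short proof under the alternative hypothesis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\emph{Pap and T.~Szab\'o showed that a change in a parameter of a stable INAR($p$) process makes the maximum of the residual CUSUM process grow linearly, and that this maximum is attained within $\OP(1)$ steps of the change. We derive both statements from one pathwise inequality. The main tools are Doob's inequality and the fact that the transition operator preserves quadratic polynomials. The proof treats the innovation mean and the coefficients together, needs four moments instead of six, and reduces the error term from $\OP(n^{1-\gamma})$, $\gamma<1/4$, to $\OP(n^{1/2})$.}
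\end{abstract}

\section{Introduction}

Consider the time-inhomogeneous INAR($p$) recursion
\begin{equation}\label{model}
 X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{i,k,j}+\varepsilon_k,\qquad k\geq1 .
\end{equation}
Here $\xi_{i,k,j}$ is a Bernoulli variable with mean $\alpha_{i,k}$, while the innovations $\varepsilon_k$ and the initial values $X_0,\dots,X_{-p+1}$ lie in $\NN_0=\{0,1,\dots\}$. The Bernoulli variables, the innovations and the vector of initial values are all independent. Thus $\bX_k:=(X_k,\dots,X_{k-p+1})^\top$ is a Markov chain. Its parameter vector at time $k$ is $\btheta_k:=(\alpha_{1,k},\dots,\alpha_{p,k},\mu_k)^\top$, where $\mu_k:=\EE(\varepsilon_k)$.

CUSUM tests for a change in $\btheta_k$ were studied by Kang and Lee (2009) and by Pap and T.~Szab\'o (2013). The main results of the latter paper, Theorems 4.1 and 4.2, give the size and the location of the CUSUM maximum when a change is present. These are the results that we reprove; the limit theorem under the null hypothesis is not our subject. The original proof adapts the method of Hu\v{s}kov\'a, Pr\'a\v{s}kov\'a and Steinebach (2007), and Pap and T.~Szab\'o (2016) follow the same plan for the Cox--Ingersoll--Ross model. See also the thesis of T.~Szab\'o (2017) and, for related work on count series, Franke, Kirch and Tadjuidje Kamgaing (2012) and Kirch and Tadjuidje Kamgaing (2016).

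The original proof uses ergodic theorems for Markov chains, extended to the segment after the change, and Kronecker product recursions for moments and covariances. It also uses a martingale central limit theorem, the inequality of Kokoszka and Leipus (1998), and a long study of the subspaces spanned by a trajectory. The residuals are then split into four terms, which are estimated anew for each theorem. We need none of these steps. By finite-dimensional linear algebra, every centered sum in the problem is a martingale plus two boundary terms, whatever the initial distribution. Doob's inequality then shows that, with probability tending to one, the CUSUM process $(S_k)$ satisfies
\[
 S_k-S_\tau\leq-\psi|k-\tau|+U_n|k-\tau|^{3/4}\quad\text{for all }k,
\]
where $\tau$ is the change point, $\psi>0$ and $U_n=\OP(1)$. This locates the maximum and reduces its size to the single value $S_\tau$.

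The separate devices are known. The martingale decomposition through the Poisson equation is that of Gordin and Lif\v{s}ic (1978). Restricting a transition operator to polynomials is the idea behind polynomial processes (Cuchiero, Keller-Ressel and Teichmann, 2012). Dyadic blocking is a standard way to obtain weighted maximal inequalities (see Fazekas and Klesov, 2001). The limit of the estimator and the two slopes of the CUSUM process were identified by Pap and T.~Szab\'o (2013). The elementary Lemmas \ref{moments}, \ref{stationary} and \ref{definite}(i) have more general versions for branching processes; see Quine (1970), Sz\H{u}cs (2014) and Kevei and Wiandt (2021). We prove everything that we use, apart from textbook facts.

Let us fix the setting. A \emph{regime} consists of coefficients $\alpha_1,\dots,\alpha_p$ and an innovation distribution, whose mean and variance we call $\mu$ and $\sigma^2$. Under the null hypothesis one regime governs all $n$ observations. We work under
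\[
 \mathrm{H_A}:\qquad
 \begin{aligned}
 &\text{steps $1,\dots,\tau$ follow a regime with parameter vector $\btheta'$,}\\
 &\text{steps $\tau+1,\dots,n$ follow a regime with parameter vector $\btheta''$,}
 \end{aligned}
\]
where $\tau=\max(\lfloor n\rho\rfloor,1)$ and $n\geq2$. The number $\rho\in(0,1)$, the two regimes and the law of $\bX_0$ do not depend on $n$.

Section 2 defines the statistics and Section 3 states the theorems. Appendix A deals with a single regime, Appendix B proves the theorems, and Appendix C checks that certain matrices are positive definite. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\be_q$ is the $q$-th unit vector of $\mathbb{R}^{p+1}$, and $\OP$ refers to $n\to\infty$.

\section{Parameter estimation and the test process}

\subsection{Parameter estimates}

Put
\[
 \bY_k:=\begin{bmatrix}\bX_{k-1}\\1\end{bmatrix},\qquad M_k:=X_k-\btheta_k^\top\bY_k .
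\]
The $M_k$ are martingale differences in the natural filtration. The conditional least squares estimator, computed as though there were no change, is
\[
 \hbtheta_n:=\bQ_n^{-1}\sum_{k=1}^nX_k\bY_k,\qquad \bQ_n:=\sum_{k=1}^n\bY_k\bY_k^\top .
\]
If $\bQ_n$ is singular we set $\hbtheta_n:=\boldsymbol{0}$. We shall see that the probability of this tends to zero.

\subsection{The test process}

The residuals are $\hM_j^{(n)}:=X_j-\hbtheta_n^\top\bY_j$. Fix $q\in\{1,\dots,p+1\}$. The unnormalized CUSUM process for the $q$-th parameter is
\[
 S_k:=\sum_{j=1}^k\hM_j^{(n)}\,\be_q^\top\bY_j,\qquad 0\leq k\leq n .
\]
It equals $\sum_{j\leq k}\hM_j^{(n)}$ for the innovation mean ($q=p+1$) and $\sum_{j\leq k}\hM_j^{(n)}X_{j-q}$ for the coefficient $\alpha_q$.

\section{The test under the alternative hypothesis}

\begin{defi}
Condition $\mathbf{C}$ holds if $\EE\|\bX_0\|^4<\infty$ and, in each of the two regimes, the innovations have a finite fourth moment, $\mu>0$, $\alpha_1+\dots+\alpha_p<1$, and at least one of $\alpha_1+\dots+\alpha_p$ and $\sigma^2$ is positive.
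\end{defi}

This is the condition of Pap and T.~Szab\'o (2013), with fourth moments in place of sixth. We assume it from now on. By Lemma \ref{stationary}, the two regimes have unique stationary distributions $\pi'$ and $\pi''$ on $\NN_0^p$. Let $\bC'$ and $\bC''$ be the values of $\EE(\bY_1\bY_1^\top)$ when $\bX_0$ has law $\pi'$ and $\pi''$, respectively, and set
\[
 \tbQ:=\rho\bC'+(1-\rho)\bC'',\qquad \bH:=\rho(1-\rho)\,\bC''\tbQ^{-1}\bC' .
\]
All four matrices are positive definite by Lemma \ref{definite}.

\subsection{Consistency of the test}

\begin{Thm}\label{size}
Assume $\mathrm{H_A}$ and condition $\mathbf{C}$, and let $\btheta'-\btheta''=\delta\be_q$ with $\delta>0$. Then
\[
 \max_{1\leq k\leq n}S_k=n\psi+\OP(n^{1/2}),\qquad\text{where}\quad
 \psi:=\rho(1-\rho)\,\delta\,\be_q^\top\bC''\tbQ^{-1}\bC'\be_q>0 .
\]
\end{Thm}

\begin{remark}
The case $q=p+1$, $\delta=\mu'-\mu''$ contains Theorem 4.1 of Pap and T.~Szab\'o (2013), where the error is $\OP(n^{1-\gamma})$ for $0<\gamma<1/4$. The case $q\leq p$ contains the theorem in their Appendix B.5.
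\end{remark}

\subsection{Estimation of the change point}

Let $\htau_n$ be the smallest $k\in\{1,\dots,n\}$ that maximizes $S_k$, and let $\htau_n^*$ be the smallest one that maximizes $|S_k|$.

\begin{Thm}\label{location}
With the hypotheses of Theorem \ref{size},
\[
 \htau_n-\lfloor n\rho\rfloor=\OP(1)\qquad\text{and}\qquad\PP(\htau_n^*=\htau_n)\to1 .
\]
\end{Thm}

\begin{remark}
For $q=p+1$ the first assertion is Theorem 4.2 of Pap and T.~Szab\'o (2013). The second gives the same rate for the two-sided estimator, which they state without proof. An upward change is handled by applying the proof to $-S_k$.
\end{remark}

\appendix

\section{The process under the null hypothesis}

\subsection{Moments}

The first lemma allows the regime to vary, so that it also applies under $\mathrm{H_A}$.

\begin{Lem}\label{moments}
Assign one of the two regimes to each step of \eqref{model}, and take any initial law with finite fourth moments. Then $\sup_k\EE(X_k^4)$ is bounded by a constant that depends only on the two regimes and the initial law.
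\end{Lem}

\begin{proof}
With $v=\alpha(1-\alpha)\leq1/4$, the fourth central moment of a binomial$(x,\alpha)$ variable is $xv(1-3v)+3x(x-1)v^2\leq x^2$. Write $u_k:=(\EE X_k^4)^{1/4}$. Conditioning on $X_{k-i}$, we see that $\sum_{j\leq X_{k-i}}(\xi_{i,k,j}-\alpha_{i,k})$ has $L^4$ norm at most $(\EE X_{k-i}^2)^{1/4}\leq u_{k-i}^{1/2}$. By Minkowski's inequality,
\[
 u_k\leq\sum_{i=1}^p\bigl(\alpha_{i,k}u_{k-i}+u_{k-i}^{1/2}\bigr)+b,
\]
where $b$ bounds the $L^4$ norms of the innovations. Let $a<1$ be the larger of the two coefficient sums. Choose $L\geq\max(u_0,\dots,u_{-p+1})$ so large that $aL+pL^{1/2}+b\leq L$. Induction gives $u_k\leq L$ for all $k$.
\end{proof}

\subsection{The stationary distribution}

For the rest of this appendix we fix one regime. Let $Tf(x):=\EE(f(\bX_1)\mid\bX_0=x)$ be its transition operator. We call a function on $\NN_0^p$ \emph{quadratic} if it is a polynomial of degree at most two.

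\begin{Lem}\label{stationary}
There is a unique stationary distribution $\pi$. It has finite fourth moments, and $T^kf(x)\to\pi(f):=\int f\,\mathrm{d}\pi$ as $k\to\infty$, for every quadratic $f$ and every $x\in\NN_0^p$.
\end{Lem}

\begin{proof}
Run \eqref{model} from $x$ and from $0$ with the same $\xi$'s and $\varepsilon$'s, obtaining $X_k^x$ and $X_k^0$. By induction, $X_k^x-X_k^0$ is a nonnegative integer. Its mean $m_k$ satisfies $m_k=\sum_i\alpha_im_{k-i}$, so $m_k\leq(\sum_i\alpha_i)^{\lceil k/p\rceil}\max_ix_i\to0$. Hence
\begin{equation}\label{coupling}
 \PP(\bX_k^x\neq\bX_k^0)\to0 .
\end{equation}
The laws of $\bX_k^0$ are tight by Lemma \ref{moments}. Their Ces\`aro averages therefore have a subsequential limit. This limit is stationary, since one step of the chain changes the $N$-th average by at most $2/N$ in total variation. If $\pi$ is any stationary distribution and $f$ is bounded, then \eqref{coupling} and dominated convergence give
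\[
 \pi(f)-T^kf(0)=\int\bigl(T^kf(x)-T^kf(0)\bigr)\,\pi(\mathrm{d}x)\to0 .
\]
So $\pi$ is unique and, by \eqref{coupling} again, it is the limit law of $\bX_k^x$ for every $x$. By Lemma \ref{moments} and Fatou's lemma it has finite fourth moments. Finally, for quadratic $f$ the variables $f(\bX_k^x)$ are bounded in $L^2$, hence uniformly integrable, so their means converge to $\pi(f)$.
\end{proof}

\subsection{The Poisson equation}

\begin{Lem}\label{poisson}
For every quadratic $f$ there is a quadratic $g$ with $f-\pi(f)=g-Tg$.
\end{Lem}

\begin{proof}
Given $\bX_0=x$, we have $\bX_1=(X_1,x_1,\dots,x_{p-1})^\top$, where $X_1$ has mean $\sum_i\alpha_ix_i+\mu$ and variance $\sum_i\alpha_i(1-\alpha_i)x_i+\sigma^2$. Thus $T$ maps quadratic functions to quadratic functions. Since $\pi$ is stationary, $g\mapsto g-Tg$ maps the finite-dimensional space
\[
 V:=\{g\text{ quadratic}:\pi(g)=0\}
\]
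into itself. This map is injective, because $g=Tg$ implies $g=T^kg\to\pi(g)=0$. It is therefore onto $V$, and $f-\pi(f)\in V$.
\end{proof}

\section{The process under the alternative hypothesis}

\subsection{A maximal inequality}

Let $\bC_j:=\bC'$ for $j\leq\tau$ and $\bC_j:=\bC''$ for $j>\tau$. We collect all random fluctuations in the $(p+1)\times(p+2)$ matrices
\[
 \bD_j:=\begin{bmatrix}M_j\bY_j&\ \bY_j\bY_j^\top-\bC_j\end{bmatrix},\qquad
 \bW_k:=\sum_{j=1}^k\bD_j,\quad 0\leq k\leq n .
\]

\begin{Lem}\label{maximal}
There is a constant $c$, independent of $n$, such that
\begin{equation}\label{doob}
 \EE\max_{s\leq k\leq\ell\leq t}\|\bW_\ell-\bW_k\|^2\leq c\,(t-s)
\end{equation}
for all integers with $0\leq s<t\leq\tau$ or $\tau\leq s<t\leq n$. Moreover,
\begin{equation}\label{weighted}
 R_n:=\max_{0\leq k\leq n,\ k\neq\tau}\frac{\|\bW_k-\bW_\tau\|}{|k-\tau|^{3/4}}=\OP(1).
\end{equation}
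\end{Lem}

\begin{proof}
The steps $j=s+1,\dots,t$ follow a single regime; let $T$ and $\pi$ belong to it. For these $j$, any fixed entry of $\bD_j$ has the form
\[
 \zeta_j+g(\bX_{j-1})-g(\bX_j),
\]
where the $\zeta_j$ are martingale differences and $g$ is a quadratic function depending only on the entry and the regime. Indeed, in the first column we take $g=0$. Any other entry equals $f(\bX_{j-1})-\pi(f)$ with $f$ quadratic, and we take $g$ from Lemma \ref{poisson} and $\zeta_j:=g(\bX_j)-Tg(\bX_{j-1})$.

In both cases $\zeta_j$ is a fixed polynomial of degree at most two in $X_j,\dots,X_{j-p}$. By Lemma \ref{moments}, one constant $K$ bounds all the moments $\EE\zeta_j^2$ and $\EE g(\bX_j)^2$, for all $n$. The corresponding entry of $\bW_k-\bW_s$ telescopes to
\[
 w_k:=\sum_{j=s+1}^k\zeta_j+g(\bX_s)-g(\bX_k).
\]
Apply Doob's $L^2$ inequality to the sum, and bound $\max_kg(\bX_k)^2$ by $\sum_kg(\bX_k)^2$. This gives
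\[
 \EE\max_{s<k\leq t}w_k^2\leq3\bigl(4K(t-s)+K+K(t-s)\bigr)\leq18K(t-s).
\]
Summing over the entries and using the triangle inequality, we obtain \eqref{doob}.

For \eqref{weighted}, group the indices by $2^m\leq|k-\tau|<2^{m+1}$. On each side of $\tau$, apply \eqref{doob} to the indices within distance $2^{m+1}$ of $\tau$. Then
\[
 \EE R_n^2\leq2\sum_{m=0}^\infty\frac{c\,2^{m+1}}{2^{3m/2}}<\infty .\qedhere
\]
\end{proof}

\subsection{Behaviour of the estimates}

By \eqref{doob}, both $\bW_\tau$ and $\bW_n-\bW_\tau$ are $\OP(n^{1/2})$. Since $X_j\bY_j=M_j\bY_j+\bY_j\bY_j^\top\btheta_j$ and $|\tau-n\rho|\leq1$, it follows that
\[
 \frac1n\bQ_n=\tbQ+\OP(n^{-1/2}),\qquad
 \frac1n\sum_{j=1}^nX_j\bY_j=\rho\bC'\btheta'+(1-\rho)\bC''\btheta''+\OP(n^{-1/2}).
\]
Matrix inversion is smooth near the invertible matrix $\tbQ$. Hence $\bQ_n$ is invertible with probability tending to one, and
\[
 \hbtheta_n=\tbtheta+\OP(n^{-1/2}),\qquad
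 \tbtheta:=\tbQ^{-1}\bigl(\rho\bC'\btheta'+(1-\rho)\bC''\btheta''\bigr)
 =\btheta''+\rho\tbQ^{-1}\bC'(\btheta'-\btheta'').
\]
The two expressions for $\tbtheta$ give, in turn, the two equalities in
\[
 \rho\bC'(\btheta'-\tbtheta)=(1-\rho)\bC''(\tbtheta-\btheta'')=\bH(\btheta'-\btheta'').
\]
The $q$-th coordinate of this vector is $\delta\,\be_q^\top\bH\be_q=\psi$, which is positive by Lemma \ref{definite}. Therefore
\begin{equation}\label{slopes}
\begin{aligned}
 d_n'&:=\be_q^\top\bC'(\btheta'-\hbtheta_n)=\frac{\psi}{\rho}+\OP(n^{-1/2}),\\
 d_n''&:=\be_q^\top\bC''(\btheta''-\hbtheta_n)=-\frac{\psi}{1-\rho}+\OP(n^{-1/2}).
\end{aligned}
\end{equation}
As $0<\rho<1$, the event
\[
 A_n:=\{\bQ_n\text{ is invertible},\ d_n'\geq\psi,\ d_n''\leq-\psi\}
\]
has probability tending to one.

\subsection{Proof of Theorems \ref{size} and \ref{location}}

From $\hM_j^{(n)}=M_j+\bY_j^\top(\btheta_j-\hbtheta_n)$ we get
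\[
 \hM_j^{(n)}\bY_j=\bC_j(\btheta_j-\hbtheta_n)+\bD_j\begin{bmatrix}1\\ \btheta_j-\hbtheta_n\end{bmatrix}.
\]
Take the $q$-th coordinate and sum over $k<j\leq\ell$. With $B_n:=1+\|\btheta'-\hbtheta_n\|+\|\btheta''-\hbtheta_n\|=\OP(1)$, this yields
\begin{equation}\label{linear}
 |S_\ell-S_k-(\ell-k)d|\leq B_n\|\bW_\ell-\bW_k\|,\qquad
 d=\begin{cases}d_n',&0\leq k\leq\ell\leq\tau,\\ d_n'',&\tau\leq k\leq\ell\leq n.\end{cases}
\end{equation}
The choice $k=0$, $\ell=\tau$, together with \eqref{slopes}, gives
\begin{equation}\label{peak}
 S_\tau=n\psi+\OP(n^{1/2}).
\end{equation}

Put $U_n:=B_nR_n$, which is $\OP(1)$ by \eqref{weighted}. On $A_n$, inequality \eqref{linear} with one endpoint at $\tau$ gives
\[
 S_k-S_\tau\leq-\psi|k-\tau|+U_n|k-\tau|^{3/4},\qquad 0\leq k\leq n .
\]
At $k=\htau_n$ the left side is nonnegative. Consequently, on $A_n$,
\[
 |\htau_n-\tau|\leq(U_n/\psi)^4\qquad\text{and}\qquad
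 0\leq\max_{1\leq k\leq n}S_k-S_\tau\leq U_n^4/\psi^3 .
\]
The first bound proves $\htau_n-\lfloor n\rho\rfloor=\OP(1)$. The second, with \eqref{peak}, proves Theorem \ref{size}.

It remains to treat $\htau_n^*$. We have $S_0=0$, and on $A_n$ also $S_n=0$, by the definition of $\hbtheta_n$. On $A_n$, inequality \eqref{linear} thus gives $-S_k\leq B_n\|\bW_k\|$ for $k\leq\tau$ and $-S_k\leq B_n\|\bW_n-\bW_k\|$ for $k\geq\tau$. By \eqref{doob}, $\max_k(-S_k)=\OP(n^{1/2})$. With probability tending to one this is smaller than $\max_kS_k$, and then $\htau_n^*=\htau_n$. \qed

\section{Technical details: positive definiteness}

\begin{Lem}\label{definite}
\textup{(i)} The matrices $\bC'$ and $\bC''$ are positive definite. \textup{(ii)} So are $\tbQ$ and $\bH$.
\end{Lem}

\begin{proof}
(i) Both matrices are positive semidefinite. Suppose that $\bv^\top\bC'\bv=0$ with $\bv\neq\boldsymbol{0}$, and run the first regime from $\pi'$. Then, for every $k\geq0$,
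\[
 v_1X_k+\dots+v_pX_{k-p+1}+v_{p+1}=0\quad\text{almost surely}.
\]
Some $v_i$ with $i\leq p$ must be nonzero. Taking $k$ to be the smallest such $i$, we find that $X_1$ is almost surely a function of $\bX_0$. But stationarity gives $\EE X_{1-j}=\EE X_1\geq\mu$ for $1\leq j\leq p$, so
\[
 \EE\var(X_1\mid\bX_0)\geq\mu\sum_{j=1}^p\alpha_j(1-\alpha_j)+\sigma^2>0
\]
by condition $\mathbf{C}$. This is a contradiction. The same argument applies to $\bC''$.

(ii) The claim for $\tbQ$ follows from (i). The claim for $\bH$ follows from (i) and
\[
 \bH^{-1}=\frac{(\bC')^{-1}\bigl(\rho\bC'+(1-\rho)\bC''\bigr)(\bC'')^{-1}}{\rho(1-\rho)}
 =(\rho\bC')^{-1}+\bigl((1-\rho)\bC''\bigr)^{-1}.\qedhere
\]
\end{proof}

\begin{remark}
The last formula says that $\bH$ is a parallel sum in the sense of Anderson and Duffin (1969). Pap and T.~Szab\'o (2016, Theorem 5.1) write their constant for the Cox--Ingersoll--Ross model in this form.
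\end{remark}

\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Anderson, W. N., \& Duffin, R. J. (1969). Series and parallel addition of matrices. \emph{Journal of Mathematical Analysis and Applications, 26}, 576--594.
\item Cuchiero, C., Keller-Ressel, M., \& Teichmann, J. (2012). Polynomial processes and their applications to mathematical finance. \emph{Finance and Stochastics, 16}, 711--740.
\item Fazekas, I., \& Klesov, O. (2001). A general approach to the strong law of large numbers. \emph{Theory of Probability and Its Applications, 45}, 436--449.
\item Franke, J., Kirch, C., \& Tadjuidje Kamgaing, J. (2012). Changepoints in times series of counts. \emph{Journal of Time Series Analysis, 33}, 757--770.
\item Gordin, M. I., \& Lif\v{s}ic, B. A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady, 19}, 392--394.
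\item Hu\v{s}kov\'a, M., Pr\'a\v{s}kov\'a, Z., \& Steinebach, J. (2007). On the detection of changes in autoregressive time series I. Asymptotics. \emph{Journal of Statistical Planning and Inference, 137}, 1243--1259.
\item Kang, J., \& Lee, S. (2009). Parameter change test for random coefficient integer-valued autoregressive processes with application to polio data analysis. \emph{Journal of Time Series Analysis, 30}, 239--258.
\item Kevei, P., \& Wiandt, P. (2021). Moments of the stationary distribution of subcritical multitype Galton--Watson processes with immigration. \emph{Statistics \& Probability Letters, 173}.
\item Kirch, C., \& Tadjuidje Kamgaing, J. (2016). Detection of change points in discrete-valued time series. In \emph{Handbook of Discrete-Valued Time Series}. Chapman \& Hall/CRC.
\item Kokoszka, P., \& Leipus, R. (1998). Change-point in the mean of dependent observations. \emph{Statistics \& Probability Letters, 40}, 385--393.
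\item Pap, G., \& T.~Szab\'o, T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Communications in Statistics -- Theory and Methods, 42}, 1386--1405. Numbering as in arXiv:1111.2532.
\item Pap, G., \& T.~Szab\'o, T. (2016). Change detection in the Cox--Ingersoll--Ross model. \emph{Statistics \& Risk Modeling, 33}, 21--40. Numbering as in arXiv:1502.07102.
\item Quine, M. P. (1970). The multi-type Galton--Watson process with immigration. \emph{Journal of Applied Probability, 7}, 411--422.
\item Sz\H{u}cs, G. (2014). Ergodic properties of subcritical multitype Galton--Watson processes. arXiv:1402.5539.
\item T.~Szab\'o, T. (2017). \emph{Change detection problems in branching processes}. Ph.D. thesis, University of Szeged.
\end{list}
\endgroup

\end{document}
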